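\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\MTE}{\mathrm{MTE}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eg}{\varepsilon_g}
\newcommand{\el}{\varepsilon_\Lambda}

\begin{document}

\title{Doubly Robust Learning of Personalized Subsidy Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To personalize the amount of a subsidy, a policy-maker must learn who responds to it and who gains from responding. We study this problem in a sequential experiment with bounded, immediately observed outcomes, under positive selection: the marginal benefit of a subsidy, net of cost, is bounded and falls as take-up rises. The policy-maker holds arbitrary pilot estimates of take-up and of the marginal benefit. Their errors $\eg$ and $\el$ are measured uniformly in the subsidy and in root mean square over covariates. For benchmark classes of at most $n^d$ subsidy rules, and for $\el\ge\sqrt{d/n}$, we show that the minimax regret with $n$ participants is, within a factor of order $\log n$,
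\[
\sqrt{d/n}+\min\big\{\eg\el,\ \el^{1/2}(d/n)^{1/4},\ (d/n)^{1/3}\big\}.
\]
Continuous subsidies can therefore be learned at nearly the root-$n$ rate, with no smoothness, whenever the product of the two errors is of order $n^{-1/2}$. If subsidies are pure transfers and the class contains a first-best rule, the guarantee holds relative to a planner who observes private information. The rule we recommend may lie outside the benchmark class. Even with known take-up, the root-$n$ rate is impossible without this freedom, without adaptivity, or without positive selection.
\end{abstract}

\section{Introduction}

A government that subsidizes schooling, health products or employment must decide how much to offer to whom. The recipients then decide whether to participate, using information that the government does not have. \citet{CX} analyze this problem in the marginal treatment effect (MTE) framework of \citet{HV}. Their central case is \emph{positive selection}, in which those who are easiest to attract gain the most. They show that a suitable subsidy rule then attains the first-best welfare, leaving aside the cost of the payments.

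That rule depends on two unknown functions, the propensity score and the MTE. Its practical value thus depends on how quickly it can be learned. In their Appendix B, \citet{CX} observe that positive selection makes the mean outcome concave in the propensity score. They propose to exploit this concavity, note the difficulty created by an unknown propensity score, and leave the statistical theory open.

There are reasons to expect slow learning. Rules for a binary treatment can be learned with regret of order $n^{-1/2}$. A rule for a continuous subsidy is harder to evaluate, since few participants receive amounts close to those it prescribes. Concavity does not obviously help. It holds separately at each covariate value, in an unknown coordinate that changes with the covariates, and it can disappear when individuals are pooled.

This paper determines when the root-$n$ rate can be recovered. The policy-maker starts with pilot estimates of the propensity score and of the marginal benefit of a subsidy, obtained by any method. She then makes one offer to each of $n$ individuals and observes take-up and the outcome before making the next offer. Our first result is an experiment whose regret against any finite class $\Pi$ of subsidy rules is at most of order
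\[
\sqrt{\frac{\log n\,\log(|\Pi|\log n)}{n}}+\eg\el ,
\]
where $\eg$ and $\el$ are the errors of the two pilots. The result requires bounded outcomes and a bounded, decreasing marginal benefit. It requires no smoothness and no knowledge of the errors, and $\Pi$ need not contain the optimal rule. Two pilots that converge at the rate $n^{-1/4}$ suffice.

Second, we apply the bound to the first-best. Suppose that subsidies are transfers and that a parametric family of rules contains a first-best rule. Under Lipschitz conditions, the shortfall from the first-best vanishes at nearly the root-$n$ rate if \emph{either} a parametric model of take-up \emph{or} a parametric model of the marginal benefit is correct.

Third, we show that the product of errors cannot be avoided. We obtain the minimax regret as a function of both errors, within a logarithmic factor. With uninformative pilots it is of order $n^{-1/3}$, despite positive selection.

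The guarantee has costs. The experiment is adaptive, and the recommended rule need not belong to $\Pi$. We prove that both features are necessary. The procedure also keeps a weight on every rule in $\Pi$, so we make no claim of computational efficiency for large classes.

We review related work next. Section \ref{sec:model} sets out the model. Section \ref{sec:main} gives the regret bound and the experiment, Section \ref{sec:fb} the welfare implications, and Section \ref{sec:limits} the lower bounds. Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{sec:proofs}.

\subsection{Connection to the literature}

For binary treatments, \citet{KT} obtain root-$n$ regret, and \citet{AW} retain it under a product condition on nuisance errors. For continuous treatments, the kernel methods of \citet{KZ} and \citet{AFX} give slower rates, of order $n^{-r/(2r+1)}$ under smoothness $r$ in the latter paper. \citet{DSLC} recover the parametric rate when the outcome is linear in known functions of the action. In the MTE framework, \citet{Liu} bounds the regret from allocating individuals between two prespecified manipulations of an instrument, and also gives a doubly robust version. These studies use data that have already been collected and select a rule within the class. We let the policy-maker collect the data, and we replace smoothness or functional form by a restriction on selection.

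In adaptive settings, \citet{KLSZ} obtain regret of order $(\log|\Pi|/n)^{1/3}$ for Lipschitz rewards. Nearly root-$n$ regret is known when the reward is concave in the action itself, both without covariates \citep{BDKP,CCK} and with covariates and a correct reward model \citep{FKQR}. The closest antecedents for concavity in an unknown coordinate are \citet{LSTW} and \citet{SW}. They learn a price at nearly the root-$n$ rate when revenue is concave in the probability of sale. Their problems have no covariates, so the loss of concavity through pooling, which drives our minimax rate, does not arise. Orthogonal scores appear in bandit problems with linear effects \citep{KWS} and with noncompliance \citep{DP}.

Our experiment builds on the decision--estimation approach of \citet{FKQR}, the saddle-point designs of \citet{XZ}, and the aggregation over convex sets of models in \citet{LWZ}. It uses inverse-gap weighting \citep{AL,FR} and an optimistic term in the weights \citep{Zhang}. Exploration at many scales is familiar from \citet{BDKP}. The new steps in the upper bound are an exploration lemma for an unknown and possibly discontinuous take-up curve, and a convex measure of the failure of positive selection that is orthogonal in the spirit of \citet{DML}. We formulate minimax regret around black-box estimates as \citet{BKW} and \citet{JS} do for estimation risk.

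\section{The Model}\label{sec:model}

\subsection{Selection and the marginal benefit of a subsidy}

An individual has covariates $X\in\mathcal X$, potential outcomes $(Y_0,Y_1)$, and a privately known resistance $U$, with $U\mid X\sim\mathrm{Unif}[0,1]$. Instruments that the policy-maker cannot change are included in $X$. If offered the subsidy $z\in[0,1]$, the individual's treatment and net outcome are
\[
D(z)=\mathbf 1\{g(X,z)\ge U\},\qquad R(z)=Y_{D(z)}-c(X,z,D(z)),
\]
where $g$ is the propensity score and $c$ is a known cost function. Let
\[
h(x,z)=\E[R(z)\mid X=x],\qquad \MTE(x,u)=\E[Y_1-Y_0\mid X=x,U=u].
\]
A subsidy rule is a map $\pi:\mathcal X\to[0,1]$, with welfare $S(\pi)=\E[h(X,\pi(X))]$. All functions and suprema below are assumed measurable.

\begin{assumption}[Sampling]\label{a:sampling}
Individuals are independent draws of $(X,U,Y_0,Y_1)$. The function $g(x,\cdot)$ is nondecreasing for every $x$, and $R(z)\in[0,1]$ for every $z$.
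\end{assumption}

\begin{assumption}[Positive Selection, Net of Cost]\label{a:ps}
There is a function $\Lambda:\mathcal X\times[0,1]\to[-1,1]$ such that, for all $x,z,z'$,
\begin{equation}\label{eq:tangent}
h(x,z)-h(x,z')\le\Lambda(x,z')\,\{g(x,z)-g(x,z')\}.
\end{equation}
\end{assumption}

We call $\Lambda$ the marginal benefit. Inequality (\ref{eq:tangent}) says that conditional welfare is concave in take-up, with slope $\Lambda$. Welfare need not be concave, or even continuous, in the subsidy.

\begin{example}[Transfers]\label{ex:transfer}
Suppose that payments are pure transfers, so that the cost $c(x,D)$ does not depend on $z$. If $\MTE(x,\cdot)$ is nonincreasing and both potential net outcomes lie in $[0,1]$, Assumption \ref{a:ps} holds with $\Lambda(x,z)=\MTE(x,g(x,z))-c(x,1)+c(x,0)$.
\end{example}

\begin{example}[Vouchers]
Let $c=zD$. As in Proposition 3 of \citet{CX}, suppose that $\MTE(x,\cdot)$ is continuous and nonincreasing and that $g(x,\cdot)$ is concave. Suppose also that outcomes are bounded and that $\partial_zg$ is continuous and bounded away from zero. Then $\partial_zh=\Lambda\,\partial_zg$, where
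\[
\Lambda(x,z)=\MTE(x,g(x,z))-z-g(x,z)/\partial_zg(x,z)
\]
is bounded and nonincreasing in $z$. Assumption \ref{a:ps} holds after an affine rescaling of $R$.
\end{example}

\subsection{Experiments, pilots and regret}

For $t=1,\dots,n$, the policy-maker observes $X_t$ and draws a subsidy $Z_t$ from a distribution $p_t(\cdot\mid X_t)$ that may depend on earlier observations. She then observes $O_t=(D_t(Z_t),R_t(Z_t))$. At the end she recommends a possibly randomized rule $p_{n+1}(\cdot\mid x)$, which is applied to a new individual. We call the whole procedure an \emph{experiment}. Its regret against a benchmark class $\Pi$ is
\[
\Reg_n=\sup_{\pi\in\Pi}S(\pi)-\E[R_{n+1}(Z_{n+1})].
\]
The experiments we construct recommend $p_{n+1}=n^{-1}\sum_{t\le n}p_t$. With this choice, $\Reg_n$ also equals the average expected shortfall among the $n$ participants. Our upper bounds therefore include the cost of experimentation.

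A \emph{pilot} is a pair of functions $(\hat g,\hat\Lambda)$ on $\mathcal X\times[0,1]$, with values in $[0,1]$ and $[-1,1]$. It is fixed before the experiment and need not satisfy any shape restriction. Its errors are $\|\hat g-g\|$ and $\|\hat\Lambda-\Lambda\|$, where
\[
\|v\|^2=\E\Big[\sup_{z}v(X,z)^2\Big].
\]

\section{Learning Subsidy Rules}\label{sec:main}

\subsection{A doubly robust regret bound}

We allow the policy-maker to hold several pilots without knowing which is best. Throughout, $n\ge2$ and $J=\lceil\log_2n\rceil$.

\begin{proposition}[Doubly Robust Regret]\label{p:upper}
Let $\Pi$ be a finite class of subsidy rules and $\mathcal H$ a finite set of pilots. There is an experiment, depending only on $(n,\Pi,\mathcal H)$, such that under Assumptions \ref{a:sampling} and \ref{a:ps},
\[
\Reg_n\le440\sqrt{\frac{J\log\{(2J+1)|\Pi||\mathcal H|\}}{n}}+\frac{34}{n}
+33\min_{(\hat g,\hat\Lambda)\in\mathcal H}\|\hat g-g\|\,\|\hat\Lambda-\Lambda\|.
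\]
\end{proposition}

The source of the product can be seen by pooling two populations that each satisfy (\ref{eq:tangent}). If they have the same $g$, the pooled population satisfies (\ref{eq:tangent}) with the average $\Lambda$. If they have the same $\Lambda$, it satisfies (\ref{eq:tangent}) with the average $g$. Pooling can destroy concavity only when both functions vary in ways that the policy-maker cannot predict.

\subsection{The experiment}\label{sec:design}

At covariate value $x$, the policy-maker uses the finite menu $A_x=\{\pi(x):\pi\in\Pi\}$. For a finite menu $A$, let $\M(A)$ be the set of pairs $m=(g,h)$ of functions from $A$ to $[0,1]$ such that
\[
|h(z)-h(z')|\le g(z)-g(z')\qquad\text{whenever }z'\le z .
\]
We call these pairs \emph{response curves}. They form a compact convex set. Under our assumptions, the true curve $m^x=(g(x,\cdot),h(x,\cdot))$ belongs to $\M(A_x)$. For any function $v$ on $A$, write $\Delta v=v(z)-v(z')$. The failure of concavity over take-up windows of radius $\omega$ is measured by
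\[
\delta_\omega(m)=\max_{z'\in A}\ \inf_{\lambda\in\mathbb R}\ \max_{z\in A:\,|\Delta g|\le\omega}\{\Delta h-\lambda\Delta g\}\ \ge0 .
\]

The function $\delta_\omega$ is not convex in $m$. We replace it by a convex upper bound, obtained by linearizing (\ref{eq:tangent}) around a pilot. Suppressing $x$, define for $\rho>0$
\begin{align}
P(m)&=\min_{\sigma\in[-2,2]^A}\Big\{\max_{z,z'\in A}\big[\Delta h-\hat\Lambda(z')\Delta g-\sigma(z')\Delta\hat g\big]+\frac{|\sigma|_\infty^2}{\rho}\Big\}+\varphi_\rho(|g-\hat g|_\infty),\label{eq:P}\\
\varphi_\rho(e)&=\max_{0\le s\le2}\{2se-s^2/\rho\},\notag
\end{align}
where $|\cdot|_\infty$ is the maximum norm on $A$. The vector $\sigma$ corrects the pilot marginal benefit. The scale $\rho$ sets the relative trust placed in the two parts of the pilot.

A \emph{forecaster} $f$ consists of a rule $\pi_f\in\Pi$ and a penalty $P_f(x,m)$. For Proposition \ref{p:upper}, the set $\F$ of forecasters has one element for each rule, each pilot, and each $\rho\in\{2^{-J},\dots,2^J\}$, with penalty (\ref{eq:P}). Fix $\gamma>0$ and begin with equal weights $w_f$ on $\F$. Write $|\cdot|$ for the Euclidean norm on $\mathbb R^2$ and $\|v\|_p^2=\sum_zp(z)|v(z)|^2$. When individual $t$ arrives with $X_t=x$, proceed as follows.

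\medskip\noindent
\emph{Step 1.} For a distribution $p$ on $A_x$ and curves $m_f\in\M(A_x)$, set $\bar m=\sum_fw_fm_f$ and
\[
r_f(p,m)=h(\pi_f(x))-\sum_zp(z)h(z)-8P_f(x,m),\qquad b_f=r_f(p,m_f)-\gamma\|m_f-\bar m\|_p^2 .
\]
Find a saddle point of $\sum_fw_fb_f$, minimizing over $p$ and maximizing over $(m_f)_{f\in\F}$.

\medskip\noindent
\emph{Step 2.} Set $p_t(\cdot\mid x)=p$, draw $Z_t$, and observe $O_t$.

\medskip\noindent
\emph{Step 3.} Multiply each $w_f$ by $\exp\{(b_f/\gamma-|O_t-m_f(Z_t)|^2)/8\}$ and renormalize.

\medskip
Each forecaster thus proposes a response curve that favors its own rule, and is scored on how well that curve predicts both take-up and the outcome. The proof shows that $O(\log n)$ trial subsidies, spaced geometrically in predicted take-up, suffice to test any nearly concave proposal.

\section{Welfare Properties of the Learned Rule}\label{sec:fb}

No pilot data are needed if the policy-maker is willing to write down parametric models. She can take $\mathcal H$ to be a grid of parameter values.

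\begin{corollary}[One Correct Model Suffices]\label{c:either}
Let $\Pi=\{\pi_\theta\}$, $\{g_\theta\}$ and $\{\Lambda_\theta\}$ be families indexed by $\theta\in[0,1]^d$, with values in $[0,1]$, $[0,1]$ and $[-1,1]$. Suppose that each is $L$-Lipschitz in $\theta$ in the supremum norms, where $L\ge1$. There is an experiment with the following property. If Assumptions \ref{a:sampling} and \ref{a:ps} hold, $g$ is $L$-Lipschitz in $z$, and either $g\in\{g_\theta\}$ or $\Lambda\in\{\Lambda_\theta\}$, then
\[
\Reg_n\le C\sqrt{d\log n\,\log(Ln)/n}
\]
for a universal constant $C$.
\end{corollary}

Now consider transfers. Let $S_{\rm fb}$ be the highest welfare available to a planner who knows the model, observes $(X,U)$, and dictates the treatment of everyone whose choice a subsidy can affect, that is, everyone with $g(X,0)<U\le g(X,1)$. The first assertion below is a version of Proposition 7 of \citet{CX}.

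\begin{corollary}[Learning the First-Best]\label{c:fb}
In Example \ref{ex:transfer}, suppose that Assumption \ref{a:sampling} holds, that $g(x,\cdot)$ is continuous, and that $\Pi$ contains a rule $\pi^*$ maximizing $h(x,\cdot)$ for every $x$. Then $S(\pi^*)=S_{\rm fb}$, so $\Reg_n$ is the shortfall from the first-best. Moreover, the deterministic rule $\hat\pi(x)$ that offers the smallest median of $p_{n+1}(\cdot\mid x)$ satisfies
\[
S_{\rm fb}-\E[S(\hat\pi)]\le2\,\Reg_n .
\]
\end{corollary}

For instance, suppose that the mean net gain of those who are just induced by the subsidy $z$ is $x'\alpha-\beta z$, with bounded covariates, bounded coefficients, and $\beta$ bounded below by a positive constant. The first-best rule is $x'\alpha/\beta$, truncated to $[0,1]$. The two corollaries show that its welfare is approached at nearly the root-$n$ rate for every propensity score that is uniformly Lipschitz in $z$, however it depends on $x$.

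\section{The Limits of Learning}\label{sec:limits}

\subsection{The minimax regret}

Define
\[
\mathcal R(n,d,\eg,\el)=\sup_{\mathcal X,\,\Pi,\,(\hat g,\hat\Lambda)}\ \inf_{\text{experiments}}\ \sup_{\text{models}}\ \Reg_n .
\]
The outer supremum is over covariate spaces, classes with $|\Pi|\le n^d$, and pilots. The inner supremum is over models that satisfy Assumptions \ref{a:sampling} and \ref{a:ps} with $\|\hat g-g\|\le\eg$ and $\|\hat\Lambda-\Lambda\|\le\el$. The experiment may depend on these error bounds.

\begin{proposition}[Minimax Regret]\label{p:minimax}
Let $n\ge64$ and $1\le d\le n$ be integers, $\eg\in[0,1]$, and $\el\in[\sqrt{d/n},1]$. Put
\[
r^*=\sqrt{d/n}+\min\big\{\eg\el,\ \el^{1/2}(d/n)^{1/4},\ (d/n)^{1/3}\big\}.
\]
There are universal constants $c,C>0$ such that $c\,r^*\le\mathcal R(n,d,\eg,\el)\le C\,r^*\log n$.
\end{proposition}

For fixed $d$, it follows that the root-$n$ rate is attainable up to logarithms if and only if $\eg\el$ is at most $n^{-1/2}$ up to logarithms. The lower bound uses models with zero cost in which the MTE is constant in $u$ at each covariate value. Its first term applies even to a policy-maker who observes $U$ and can mandate treatment. When $\eg\el\le\sqrt{d/n}$, having to work through subsidies therefore costs at most a logarithmic factor in worst-case regret.

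\subsection{The roles of selection, adaptivity and the recommended rule}

If take-up is known, Proposition \ref{p:upper} gives nearly root-$n$ regret with no information about the marginal benefit. The next result shows that three features of our setting are needed even in this favorable case.

\begin{proposition}[Three Necessary Conditions]\label{p:necessary}
Let $n\ge64$, let the cost be zero, and let $g(x,z)=(1+z)/2$ be known. Maintain Assumption \ref{a:sampling}. There is a universal $c>0$ such that, in each case below, there is a class with $|\Pi|\le n$ for which the worst-case regret of every permitted experiment is at least the stated amount.
\begin{enumerate}
\item[(a)] $c\,n^{-1/3}$, if Assumption \ref{a:ps} is replaced by the condition that the MTE is nonnegative below some threshold and nonpositive above it.
\item[(b)] $c\,n^{-1/3}$, if Assumption \ref{a:ps} holds but the offers may not depend on earlier responses.
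\item[(c)] $c\,n^{-2/5}$, if Assumption \ref{a:ps} holds but the experiment must recommend a member of $\Pi$, possibly chosen at random.
\end{enumerate}
\end{proposition}

Part (a) separates two uses of positive selection. A single change of sign in the MTE is enough for a subsidy to implement the first-best. It is not enough for that subsidy to be learned quickly. Part (c) is relevant when $\Pi$ expresses a legal constraint on the rule, and is not only a standard of comparison.

\section{Conclusion}\label{sec:concl}

Under positive selection, an adaptive experiment can learn continuous, personalized subsidies at nearly the rate familiar from binary treatment choice. What it needs is a small product of the errors in take-up and in the marginal benefit, and this requirement is sharp in the minimax sense. Our experiment observes each outcome immediately and enumerates the benchmark class. It remains open whether the same guarantee can be obtained with a few experimental waves, or with an efficient algorithm for large classes.

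\appendix
\numberwithin{equation}{section}

\section{Proofs of the Results in the Main Text}\label{sec:proofs}

\subsection{The upper bound}

In Lemmas \ref{l:net}--\ref{l:agg}, $K\ge1$ is an integer. Proposition \ref{p:upper} uses only $K=1$.

\begin{lemma}[Few Trial Subsidies Suffice]\label{l:net}
Let $\bar m=(\bar g,\bar h)\in\M(A)$. There is a set $\T\subset A$ with $|\T|\le5KJ$, containing a maximizer of $\bar h$, such that every $m=(g,h)\in\M(A)$ satisfies
\[
\max_Ah\le\max_{s\in\T}\{\bar h(s)+34e(s)\}+8\delta_{4/K}(m)+2^{1-J},\qquad e(s)=|m(s)-\bar m(s)|.
\]
\end{lemma}

\begin{proof}
Split $[0,1]$ into $K$ intervals of length $1/K$, and call their nonempty preimages under $\bar g$ cells. Each cell consists of consecutive points of $A$. In each cell choose a maximizer $a$ of $\bar h$ and put it in $\T$. For each $j=1,\dots,J$ and each direction from $a$, add the farthest point $s$ of the cell with $|\bar g(s)-\bar g(a)|<2^{-j}$ (possibly $a$ itself), and the next point of the cell if there is one. Then $|\T|\le K(4J+1)$.

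Fix $m$, let $z^*$ maximize $h$, and let $a$ be the point chosen in the cell of $z^*$. We may assume $z^*\ge a$; otherwise reverse the order of $A$ and replace $g,\bar g$ by $1-g,1-\bar g$. Put
\[
r=g(z^*)-g(a),\qquad B=\max_{s\in\T}\{\bar h(s)+34e(s)\}-\bar h(a),\qquad\Gamma(s)=\bar h(a)-\bar h(s).
\]
By the definition of $B$,
\begin{equation}\label{eq:e}
e(a)\le B/34,\qquad e(a)+e(s)\le\{2B+\Gamma(s)\}/34\quad(s\in\T).
\end{equation}
For $s\ge a$ in the cell, $0\le\Gamma(s)\le\bar g(s)-\bar g(a)$. We must show that $h(z^*)-\bar h(a)\le B+8\delta_{4/K}(m)+2^{1-J}$. Since $h(z^*)-\bar h(a)\le r+B/34$, this is immediate if $r\le B/2$ or $r<2^{1-J}$. So suppose that $B<2r$ and $r\ge2^{1-J}$, and choose $j\in\{1,\dots,J\}$ with $r/4<2^{-j}\le r/2$.

Let $s^-\in\T$ be the largest point of the cell with $\bar g(s^-)-\bar g(a)<2^{-j}$. If $z^*\le s^-$, monotonicity of $g$ and (\ref{eq:e}) give
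\[
r\le g(s^-)-g(a)\le r/2+(4r+r/2)/34<r ,
\]
a contradiction. Hence the successor $s$ of $s^-$ lies in the cell, belongs to $\T$, and satisfies $a<s\le z^*$. Let $b=\bar g(s)-\bar g(a)$. Then $r/4<b\le1/K$. In particular $r<4/K$ and $B<8b$, so (\ref{eq:e}) gives $e(a)+e(s)\le b/2$. Therefore
\[
\alpha:=\frac{g(s)-g(a)}{r}\in(1/8,1].
\]
We have $g(s)=(1-\alpha)g(a)+\alpha g(z^*)$, and both $g(a)$ and $g(z^*)$ are within $4/K$ of $g(s)$. In the definition of $\delta_{4/K}$, take $z'=s$ and average over $z=a$ and $z=z^*$ with weights $1-\alpha$ and $\alpha$. The term in $\lambda$ cancels, leaving
\[
\alpha\{h(z^*)-h(a)\}\le h(s)-h(a)+\delta_{4/K}(m).
\]
By (\ref{eq:e}), $h(s)-h(a)\le-\Gamma(s)+\{2B+\Gamma(s)\}/34\le B/17$. It follows that
\[
h(z^*)-\bar h(a)\le8B/17+8\delta_{4/K}(m)+B/34\le B+8\delta_{4/K}(m).\qedhere
\]
\end{proof}

\begin{lemma}[Regret and Forecast Error]\label{l:igw}
Let $\gamma>0$ and $\xi=5800KJ/\gamma+2^{1-J}$. For every $\bar m\in\M(A)$ there is a distribution $p$ on $A$ such that, for all $m\in\M(A)$,
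\[
\max_Ah-\sum_zp(z)h(z)\le\gamma\|m-\bar m\|_p^2+8\delta_{4/K}(m)+\xi .
\]
\end{lemma}

\begin{proof}
Take $\T$ from Lemma \ref{l:net}, and now let $\Gamma(s)=\max_A\bar h-\bar h(s)$. On $\T$ set $p(s)=1/\{\mu+\gamma\Gamma(s)/578\}$, and set $p=0$ elsewhere. Since $\Gamma$ vanishes somewhere on $\T$, some $\mu\in[1,|\T|]$ makes $p$ sum to one. For $s\in\T$,
\[
34e(s)-\Gamma(s)\le\frac\gamma2p(s)e(s)^2+\frac{578}{\gamma p(s)}-\Gamma(s)\le\frac\gamma2\|m-\bar m\|_p^2+\frac{578|\T|}{\gamma}.
\]
Also,
\[
\sum_sp(s)\Gamma(s)\le\frac{578|\T|}{\gamma},\qquad\sum_sp(s)\{\bar h(s)-h(s)\}\le\frac\gamma2\|m-\bar m\|_p^2+\frac1{2\gamma}.
\]
Add these three bounds and apply Lemma \ref{l:net}.
\end{proof}

\begin{lemma}[Aggregation]\label{l:agg}
Let $2\le|\F|<\infty$. Suppose that each $P_f(x,\cdot)$ is continuous and convex on $\M(A_x)$, with $\delta_{4/K}\le P_f(x,\cdot)\le6$. Run Steps 1--3 with $\gamma=(750KJn/\log|\F|)^{1/2}$. If Assumption \ref{a:sampling} holds and $m^x\in\M(A_x)$ for all $x$, then for every $f\in\F$,
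\[
S(\pi_f)-\frac1n\sum_{t=1}^n\E[R_t(Z_t)]\le440\sqrt{\frac{KJ\log|\F|}{n}}+\frac2n+8\,\E[P_f(X,m^X)].
\]
\end{lemma}

\begin{proof}
Consider one round. The objective in Step 1 is continuous, affine in $p$ and concave in $(m_f)$, on compact convex sets in finite dimensions. A saddle point therefore exists, and it can be selected measurably. At a saddle point, the objective is no larger than its value when $p$ is replaced by the distribution that Lemma \ref{l:igw} assigns to $\bar m$. Since $P_f\ge\delta_{4/K}$,
\begin{equation}\label{eq:value}
\sum_fw_fb_f\le\xi .
\end{equation}

Fix $f$ and $m\in\M(A_x)$, and move $m_f$ along the segment toward $m$. The directional derivative of $\sum_{f'}w_{f'}\|m_{f'}-\bar m\|_p^2$ is $2w_f\langle m_f-\bar m,m-m_f\rangle_p$. Optimality, concavity of $r_f(p,\cdot)$ and $w_f>0$ imply
\[
r_f(p,m)-r_f(p,m_f)\le2\gamma\langle m_f-\bar m,m-m_f\rangle_p .
\]
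Equivalently,
\begin{equation}\label{eq:key}
r_f(p,m)\le b_f+\gamma\big\{\|m-\bar m\|_p^2-\|m-m_f\|_p^2\big\}.
\end{equation}
Taking $m=\bar m$ shows that $b_f\ge r_f(p,\bar m)\ge-49$. Clearly $b_f\le1$.

Let $\ell_f=|O_t-\bar m(Z_t)|^2-|O_t-m_f(Z_t)|^2$. After normalization, Step 3 is the same as multiplying $w_f$ by $\exp\{(\ell_f+b_f/\gamma)/8\}$. The function $v\mapsto\exp(-|O_t-v|^2/4)$ is concave on $[0,1]^2$, because $|O_t-v|^2\le2$ there. Jensen's inequality gives $\sum_fw_fe^{\ell_f/4}\le1$. By the Cauchy--Schwarz inequality, Hoeffding's lemma and (\ref{eq:value}),
\[
\log\sum_fw_fe^{(\ell_f+b_f/\gamma)/8}\le\frac12\log\sum_fw_fe^{b_f/(4\gamma)}\le\frac{\xi}{8\gamma}+\frac{50^2}{256\gamma^2}.
\]
Sum over the rounds. Since each weight starts at $1/|\F|$ and never exceeds one, every $f$ satisfies
\begin{equation}\label{eq:path}
\sum_{t=1}^n(\gamma\ell_{t,f}+b_{t,f})\le8\gamma\log|\F|+n\xi+79n/\gamma .
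\end{equation}

Given the past, $X_t$ and $Z_t=z$, the mean of $O_t$ is $m^{X_t}(z)$. Given the past and $X_t$, the mean of $\ell_{t,f}$ is therefore the expression in braces in (\ref{eq:key}), evaluated at $m=m^{X_t}$. Combining (\ref{eq:key}) and (\ref{eq:path}),
\[
\sum_{t=1}^n\E\big[r_f(p_t,m^{X_t})\big]\le8\gamma\log|\F|+6000KJn/\gamma+2 .
\]
The $t$th term on the left equals $S(\pi_f)-\E[R_t(Z_t)]-8\E[P_f(X,m^X)]$. Substituting $\gamma$ completes the proof.
\end{proof}

\begin{lemma}[The Orthogonal Penalty]\label{l:pen}
The function $P$ in (\ref{eq:P}) is continuous and convex, and $\delta_\omega\le P\le6$ for every $\omega$. Under Assumptions \ref{a:sampling} and \ref{a:ps}, with $\eg=\|\hat g-g\|$ and $\el=\|\hat\Lambda-\Lambda\|$,
\[
\E[P(X,m^X)]\le2\eg\el+\rho\eg^2+\el^2/\rho .
\]
\end{lemma}

\begin{proof}
The expression minimized in (\ref{eq:P}) is jointly continuous and convex in $(m,\sigma)$, and $\sigma$ ranges over a compact convex set. The function $\varphi_\rho$ is convex and nondecreasing, with $\varphi_\rho(e)\le\min\{\rho e^2,4e\}$ for $e\ge0$. Thus $P$ is continuous and convex, and the choice $\sigma=0$ gives $P\le2+4$. For any $\sigma$,
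\[
\Delta h-\{\hat\Lambda(z')+\sigma(z')\}\Delta g=\big[\Delta h-\hat\Lambda(z')\Delta g-\sigma(z')\Delta\hat g\big]-\sigma(z')\,\Delta(g-\hat g).
\]
The last term has absolute value at most $2|\sigma|_\infty|g-\hat g|_\infty$, which is at most $|\sigma|_\infty^2/\rho+\varphi_\rho(|g-\hat g|_\infty)$. Taking $\lambda=\hat\Lambda(z')+\sigma(z')$ shows that $\delta_\omega\le P$.

At the true curve, take $\sigma=\Lambda-\hat\Lambda$. The left side of the identity is nonpositive by (\ref{eq:tangent}), so
\[
P(m^x)\le2|\sigma|_\infty|g-\hat g|_\infty+|\sigma|_\infty^2/\rho+\rho|g-\hat g|_\infty^2 .
\]
Take expectations and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:upper}]
Fix a pilot, with errors $\eg\le1$ and $\el\le2$. If $\el\ge2^J\eg$, choose $\rho=2^J$. If $\eg\ge2^J\el$, choose $\rho=2^{-J}$. Otherwise choose $\rho$ in the grid within a factor $\sqrt2$ of $\el/\eg$. In every case,
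\[
\rho\eg^2+\el^2/\rho\le(3/\sqrt2)\,\eg\el+4/n .
\]
Apply Lemma \ref{l:agg} with $K=1$ to the forecaster formed by this pilot, this $\rho$, and the best rule in $\Pi$. Lemma \ref{l:pen} and the inequality $8(2+3/\sqrt2)<33$ give the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:either}]
Take a grid in $[0,1]^d$ with mesh at most $1/(L^2n)$ and at most $(L^2n+2)^d$ points. Apply Proposition \ref{p:upper} to the rules indexed by the grid and to all pairs $(g_\theta,\Lambda_{\theta'})$ with $\theta,\theta'$ in the grid. By (\ref{eq:tangent}), $h$ is $L$-Lipschitz in $z$, so restricting the rules to the grid costs at most $1/n$. For some pair, one error is at most $1/n$ and the other is at most $2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:fb}]
Given $x$, the informed planner treats those $u\in(g(x,0),g(x,1)]$ whose MTE covers the incremental cost. These form an initial segment. By continuity of $g(x,\cdot)$, some subsidy induces that segment, up to an endpoint. No subsidy can do better than this planner, so $S(\pi^*)=S_{\rm fb}$.

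By (\ref{eq:tangent}), if $z'$ lies between $z$ and $\pi^*(x)$, then $h(x,z')\ge\min\{h(x,z),h(x,\pi^*(x))\}=h(x,z)$. With probability at least $1/2$, a draw $z$ from $p_{n+1}(\cdot\mid x)$ is such that $\hat\pi(x)$ lies between $z$ and $\pi^*(x)$. Losses relative to $\pi^*(x)$ are nonnegative, so the loss at $\hat\pi(x)$ is at most twice the mean loss.
\end{proof}

\subsection{The minimax rate and the lower bounds}

We use the following form of the argument of \citet{ACFS}.

\begin{lemma}[Finding a Hidden Location]\label{l:needle}
Let $\theta$ be uniform on $\{1,\dots,K\}^d$. Suppose that the law of $X$ does not depend on $\theta$, and that $X$ determines membership in one of $d$ equally likely groups. Let $E_1,\dots,E_K$ be disjoint sets of pairs $(x,z)$. In group $i$, suppose that the law of $O$ given $(x,z)$ is $Q_{\theta_i}(\cdot\mid x,z)$, where, for a reference law $Q_0$, we have $Q_k=Q_0$ outside $E_k$ and $\mathrm{KL}(Q_0\|Q_k)\le\kappa$ on $E_k$. Then any possibly randomized guess $\hat\theta_i$ based on $n$ adaptive observations satisfies
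\[
\Pr(\hat\theta_i=\theta_i)\le\frac1K+\sqrt{\frac{n\kappa}{2dK}} .
\]
\end{lemma}

\begin{proof}
Condition on the other coordinates of $\theta$. Let $\mathbb P_k$ be the law of the experiment when group $i$ follows $Q_k$. Let $N_k$ count the participants from group $i$ with $(X_t,Z_t)\in E_k$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\kappa\E_0N_k$. By Pinsker's inequality,
\[
\mathbb P_k(\hat\theta_i=k)\le\mathbb P_0(\hat\theta_i=k)+(\kappa\E_0N_k/2)^{1/2}.
\]
Average over $k$, using Jensen's inequality and $\sum_k\E_0N_k\le n/d$.
\end{proof}

All models constructed below have zero cost and binary outcomes. Consider two laws of $(D,R)$ that agree on $\{D=0\}$ and give probability at least $1/8$ to each of $(1,0)$ and $(1,1)$. If the means of $R$ differ by $v$, bounding the divergence by the chi-squared distance gives
\begin{equation}\label{eq:kl}
\mathrm{KL}\le16v^2 .
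\end{equation}
Given $K$, write $I_k=[(k-1)/K,k/K)$, with the last interval closed.

\begin{proof}[Proof of Proposition \ref{p:minimax}]
Let $\nu=d/n$ and $\mu=\min\{\eg\el,\el^{1/2}\nu^{1/4},\nu^{1/3}\}$.

\smallskip\noindent
\emph{Upper bound.} We may assume $|\Pi|\ge2$. It suffices to give one experiment for each term in $\mu$. Proposition \ref{p:upper} handles the first. For the others, use one forecaster per rule and a common penalty $P$. Lemma \ref{l:agg} then gives
\[
\Reg_n\le C\sqrt{K\nu}\,\log n+8\,\E[P(X,m^X)].
\]
The choice $\lambda=0$ shows that $\delta_{4/K}\le4/K$. So we may take $P=4/K$, and $K=\lceil\nu^{-1/3}\rceil$ gives the third term. For the second term, let $K=\lceil\el/\sqrt\nu\rceil$, $\eta=\el\sqrt K/4$, and
\[
P(m)=\max_{z,z'}\big[\Delta h-\hat\Lambda(z')\Delta g-\eta|\Delta g|\big]+4\eta/K .
\]
This function is convex, because monotonicity makes $|\Delta g|$ linear on $\M(A)$. It is at most $3$, and the choice $\lambda=\hat\Lambda(z')$ shows that it dominates $\delta_{4/K}$. At the true curve, (\ref{eq:tangent}) bounds the maximum by $(|\Lambda-\hat\Lambda|_\infty-\eta)_+\le|\Lambda-\hat\Lambda|_\infty^2/(4\eta)$. Hence $\E[P(X,m^X)]\le2\el/\sqrt K$, and $\Reg_n\le C\el^{1/2}\nu^{1/4}\log n$.

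\smallskip\noindent
\emph{Lower bound of order $\sqrt\nu$.} Let $X$ be uniform on $\{1,\dots,d\}$, $K=2$, $g=\hat g=\mathbf 1\{z\ge1/2\}$, and $\hat\Lambda=0$. Let $\Pi$ contain all maps into $\{0,1\}$, and put $a=\sqrt\nu/8$. In group $i$, let $Y_0$ and $Y_1$ be independent of $U$, with means $1/2+a\mathbf 1\{\theta_i=1\}$ and $1/2+a\mathbf 1\{\theta_i=2\}$. Then $\Lambda=\pm a$, so the error bounds hold. Lemma \ref{l:needle} applies with $E_k=\{z\in I_k\}$ and $\kappa=16a^2$, the reference model having $a=0$. On average over $\theta$, the recommended rule induces the better treatment with probability at most $3/4$. Thus $\mathcal R\ge a/4$. Observing $U$ and mandating treatment would not alter this argument.

\smallskip\noindent
\emph{Lower bound of order $\mu$.} We may now assume $\mu>\sqrt\nu$, which implies $\eg>n^{-1/2}$. Set
\[
K=\big\lceil\max\{\mu^2/\nu,\,4/\eg\}\big\rceil,\qquad H=\mu/128,\qquad a=4KH .
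\]
Since $\mu^2/\nu\le\nu^{-1/3}$, we have $4\le K\le\lceil4\sqrt n\rceil\le n$. Also $a\le\max\{\mu^3/\nu,4\mu/\eg\}/16\le1/4$. Let $q_0=\max\{1/K,4/(K\eg)^2\}\le1/4$, choose a rational $q\in[q_0,2q_0]$, and put $\beta=1/(qK)\in[1/K,1]$.

Let $X$ be uniform on $\{1,\dots,d\}\times\{1,\dots,M\}$, and call its coordinates the group and the label. Each label is assigned a type $\tau\in\{-1,0,1\}$, in the exact proportions $q/2$, $1-q$, $q/2$. Here $M\ge4(n+1)^2/H$ is chosen so that $qM/2$ is an integer. The policy-maker does not know the assignment. Let $\Pi$ consist of the $K^d$ rules that offer each group the midpoint of some $I_k$. The pilot is $\hat g=(1+z)/2$ and $\hat\Lambda=0$.

Let $G_k$ and $G_k^c$ be the distribution functions of the uniform laws on $I_k$ and on $[0,1]\setminus I_k$. Let $V_k=\min\{G_k,1-G_k\}$. Both $G_k+V_k$ and $G_k-V_k$ are distribution functions, and $z=G_k(z)/K+(1-1/K)G_k^c(z)$. In a group with $\theta_i=k$, give the three types the propensity scores
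\[
g_0=\frac{1+G_k^c}{2},\qquad g_{\pm1}=\frac{1+\beta(G_k\pm V_k)+(1-\beta)G_k^c}{2}.
\]
Given $X$, let $Y_0$ and $Y_1$ be independent of $U$, with means $1/2$ and $1/2+a\tau$. Assumptions \ref{a:sampling} and \ref{a:ps} hold with $\Lambda=a\tau$.

We check the error bounds. Since $|g_0-\hat g|\le1/(2K)$ and $|g_{\pm1}-\hat g|\le\beta$,
\[
\|\hat g-g\|^2\le q\beta^2+\frac1{4K^2}\le\frac{4}{qK^2}\le\eg^2 .
\]
Using $K\le2\max\{\mu^2/\nu,4/\eg\}$ and $\eg\le1$,
\[
\|\hat\Lambda-\Lambda\|=a\sqrt q\le4\sqrt2\,H\max\Big\{\sqrt K,\frac2{\eg}\Big\}\le\frac18\max\Big\{\frac{\mu^2}{\sqrt\nu},\frac{\mu}{\eg}\Big\}\le\el .
\]

Now pool the types within the group. Take-up is $(1+z)/2$, the untreated have mean outcome $1/2$, and welfare is $1/2+aV_k(z)/(2K)$. This welfare equals $1/2$ outside $I_k$ and has maximum $1/2+H$ at the midpoint of $I_k$. In particular, $\max_\Pi S=1/2+H$ for every $\theta$ and every assignment.

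Draw $\theta$ and the assignment independently and uniformly. We may generate the assignment by applying a uniform permutation to a fixed list of $M$ types. Compare this with an ideal experiment in which each individual's position in the list is drawn afresh, independently of the label. Conditional on distinct labels and distinct positions, the two experiments have the same law. A union bound over the $n+1$ individuals shows that their total variation distance is at most $(n+1)^2/M\le H/4$.

In the ideal experiment, observations follow the pooled law. Apply Lemma \ref{l:needle} with $E_k=\{z\in I_k\}$, the reference model $a=0$, and $\kappa=16H^2$ from (\ref{eq:kl}). The recommended subsidy lies in the correct interval with probability at most
\[
\frac14+\sqrt{\frac{8H^2}{\nu K}}\le\frac14+\frac{\sqrt8}{128}<\frac12 .
\]
Expected welfare in the ideal experiment is thus at most $1/2+H/2$. The average regret in the actual experiment is at least $H/4$, so $\mathcal R\ge\mu/512$.
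\end{proof}

\begin{proof}[Proof of Proposition \ref{p:necessary}]
We specify each model by a function $\lambda(x,z)\in[-1/4,1/4]$. Set $\MTE(x,u)=1/4$ for $u<1/2$ and $\MTE(x,(1+z)/2)=\lambda(x,z)$. Given $(X,U)$, let $Y_0$ and $Y_1$ have means $1/2$ and $1/2+\MTE(X,U)$. Then
\[
h(x,z)=\frac58+\frac12\int_0^z\lambda(x,s)\,ds ,
\]
and (\ref{eq:kl}) applies to any two such models. Assumption \ref{a:ps} holds when $\lambda$ is nonincreasing in $z$.

(a) Take no covariates and $K=\lceil n^{1/3}\rceil\ge4$. Let $\Pi$ be the set of midpoints of the $I_k$. Let $\lambda$ equal $1/4$ on the left half of $I_\theta$, $-1/4$ on its right half, and zero elsewhere. Welfare is constant outside $I_\theta$ and is higher by $H=1/(16K)$ at its midpoint. By Lemma \ref{l:needle} with reference model $\lambda=0$, the recommendation lies in $I_\theta$ with probability at most $1/4+\sqrt{1/32}<1/2$. The average regret is at least $H/2$.

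(b) Take no covariates and the same $K$, and let $\Pi$ be the multiples of $1/(4K)$ in $[0,1]$. The law of the offers does not depend on the model, and some $I_k$ receives at most $n/K$ offers in expectation. Consider two models with $\lambda=1/4$ to the left of $I_k$ and $\lambda=-1/4$ to its right. In the first, $\lambda=1/4$ on the first quarter of $I_k$ and $-1/12$ on the rest. In the second, $\lambda=1/12$ on the first three quarters and $-1/4$ on the rest. Both functions are nonincreasing.

The two welfare curves agree outside $I_k$ and differ by at most $1/(32K)$ inside. The divergence between the samples is therefore at most $n/(64K^3)\le1/64$, and their total variation distance is below $1/10$. The optimal subsidies lie on opposite sides of the midpoint of $I_k$. Offering the midpoint, or an amount on the wrong side of it, loses at least $1/(96K)$. In one of the two models this happens with probability at least $9/20$.

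(c) Let $K=\lceil n^{1/5}\rceil\ge3$ and let $X$ be uniform on $\{1,\dots,K\}$. Read indices modulo $K$. Let $\pi_k(x)$ be the midpoint of $I_{k+x}$, and let $\Pi=\{\pi_1,\dots,\pi_K\}$. The reference model is $\lambda_0(z)=(1/2-z)/4$. In model $\theta$, change $\lambda_0$ only on $I_{\theta+x}$: on the left half use its value at the left endpoint, and on the right half use its value at the right endpoint. The result is nonincreasing.

Conditional welfare is unchanged outside $I_{\theta+x}$. Inside, it rises by at most $H=1/(64K^2)$, with equality at the midpoint. All rules in $\Pi$ have the same welfare in the reference model, so in model $\theta$ the rule $\pi_\theta$ exceeds every other rule by $H$. Apply Lemma \ref{l:needle} with $d=1$ and $E_k=\{(x,z):z\in I_{k+x}\}$. The experiment selects $\pi_\theta$ with probability at most $1/3+\sqrt{n/(512K^5)}<1/2$. Its average regret is at least $H/2$.
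\end{proof}

\end{document}
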